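# On the Complexity of Time-Consistent Fair Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Welfare-optimal policies can be planned efficiently, but they depend on the start state, so a planner who reconsiders may abandon them. We ask how close an efficient planner can come to a policy that it would keep. Call a stationary policy *$\rho$-consistent* if, at every state, its welfare is at least $\rho$ times that of any one-step deviation. Fix any rational discount factor in $(0,1)$. For two beneficiaries and egalitarian welfare, or any negative power mean, we attain $\rho=1/2$ in polynomial time and prove that every larger constant is PPAD-hard. For two-beneficiary Nash welfare, the threshold is $1/\sqrt2$. More generally, every fixed continuous, concave, monotone welfare function is PPAD-hard at some constant $\rho<1$, unless it is a monotone transform of a weighted sum. With many beneficiaries and actions, and inverse-polynomial error, egalitarian welfare is hard already with two states.

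**Keywords:** Fair RL · Time Consistency · Policy Iteration · PPAD

## 1 Introduction

A fair plan may ask one group to wait while another is served. It is fair only if it is carried out, and public decisions are routinely revisited.

Cousins, Asadi, Lobo, and Littman (2024) study an agent that maximizes the welfare of several beneficiaries' value functions. They show that nearly optimal policies can be planned in polynomial time and learned with polynomially many exploration actions. These guarantees concern a policy followed forever from one start state. Yet in their *Single Step* mode, the agent executes one action and then plans again. They observe that no policy need be optimal from all states, and that policy iteration can oscillate.

Can their planning guarantee be extended to policies that survive such reconsideration? These *time-consistent* policies always exist, and are exactly the fixed points of welfare policy iteration. One might hope to find them with a damped iteration or a different convex program. We show that this is impossible in polynomial time unless PPAD is tractable, and we locate the limit exactly in the basic cases.

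Our contributions follow. Each holds for every fixed rational discount factor in $(0,1)$.

1. For any fixed number $g$ of beneficiaries, we compute in polynomial time one policy that is $2^{1-g}$-consistent for all concave monotone welfare functions at once (Theorem 4.1).
2. For egalitarian welfare and every negative power mean, each constant ratio above $1/2$ is PPAD-hard (Theorem 4.3). This is tight with two beneficiaries, and also with two actions.
3. For two-beneficiary Nash welfare, every constant ratio below $1/\sqrt2$ is attainable and every constant above it is PPAD-hard (Theorems 4.2 and 4.3).
4. Among continuous concave monotone welfare functions, all but the transforms of weighted sums are hard at some constant ratio (Theorem 4.5).
5. With $n$ actions and $2n$ beneficiaries, egalitarian welfare is hard at ratio $1-n^{-5}$ even when two states simply alternate (Theorem 4.6).

### 1.1 Related Work

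Treating a planner as a sequence of selves goes back to Strotz (1955) and Pollak (1968). Björk and Murgoci (2014) develop this solution concept for Markov control with nonlinear functions of expectations, as arise here. Fair RL has mainly studied optimality from a fixed start (Siddique et al., 2020; Cousins et al., 2024). Bahmani et al. (2026) prove NP-hardness of optimizing over stationary policies when beneficiaries discount differently. Our beneficiaries share one discount factor, so optimization from a fixed start remains convex.

The closest lower bounds concern turn-based stochastic games. Stationary equilibria are PPAD-hard at constant additive error (Jin et al., 2023; Daskalakis et al., 2023). Hansen and Nie (2025) obtain every error below $(3-2\sqrt2)/288$ for two players and discount $1/2$, without a matching algorithm. We know of no earlier complexity classification for time-consistent welfare planning.

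Our main reductions start from Pure-Circuit (Deligkas et al., 2024). Like Hansen and Nie, we use its bipartite form and implement gates by comparing an input with a fixed payment. Deligkas et al. (2023) obtain an additive threshold of $1/2$ for two-action graphical games, where payoffs may be arbitrary functions of the neighbors' actions. Action values in an MDP are linear in successor values, so we amplify small biases through survival probabilities instead. We also borrow potential-based shaping (Ng et al., 1999) and the averaging of best and worst moves from Richman games (Lazarus et al., 1999).

### 1.2 Background

**Multi-Beneficiary MDPs.** An MDP $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ has finite state and action sets and rewards $R(s,a)\in[0,1]^g$. Its rational data are given explicitly, so exploration plays no part in our lower bounds. The discount $\gamma\in(0,1)$ is a fixed rational, and $H=1/(1-\gamma)$. Policies are stationary and may randomize. For a policy $\pi$ with value function $V^\pi$ and a distribution $x\in\Delta(\mathcal A)$, put

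$$Q^\pi(s,x)=\sum_a x_a\Big(R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V^\pi(s')\Big)\in[0,H]^g .$$

**Welfare.** A *welfare function* $W:[0,H]^g\to\mathbb R_{\ge0}$ is continuous, concave, and nondecreasing. The power means are $W_p(v)=(\frac1g\sum_i v_i^p)^{1/p}$ for $p\le1$, extended by continuity. They include utilitarian ($p=1$), Nash ($p=0$), and egalitarian ($p=-\infty$) welfare. *Welfare policy iteration* applies the update (1) of Cousins et al. (2024) at every state:

$$\pi_{t+1}(s)\in\operatorname*{argmax}_{x\in\Delta(\mathcal A)}W\big(Q^{\pi_t}(s,x)\big).\tag{1}$$

## 2 Illustrative Examples

We first show what re-planning can cost, and then examine (1) with a single state.

### 2.1 A Plan That Is Abandoned

The first example is a sequential form of the timing effect of Myerson (1981).

**Example 2.1 (Gamble or Settle).** *There are two beneficiaries, welfare is egalitarian, and $0<\eta<1/3$. At $s_0$, settling pays $\langle\gamma/3,\gamma/3\rangle$ and ends the process. Gambling pays nothing and leads to $s_1$ or $s_2$ with equal probability. At $s_i$, favoring pays $1$ to beneficiary $i$ alone, and sharing pays $\langle\eta,\eta\rangle$. Both end the process.*

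The optimal plan from $s_0$ gambles and then favors, for welfare $\gamma/2$. The optimal plan from $s_i$ shares. An exact planner in Single Step mode therefore gambles and then shares, earning $\gamma\eta$. A planner who anticipates its own later choices settles, earning $\gamma/3$. As $\eta\to0$, the first planner obtains a vanishing fraction of what the second does.

### 2.2 Policy Iteration with One State

Cousins et al. (2024, Example 2.1) give a bandit on which (1) converges for $\gamma<1/2$ and oscillates otherwise. The convergence extends to all bandits with a unique optimal value vector.

**Proposition 2.2 (One State).** *Suppose $|\mathcal S|=1$ and $\gamma<1/2$, and let $\kappa=\gamma/(1-\gamma)$. Under (1), the policies $(1-\gamma)\pi_{t+1}+\gamma\pi_t$ approach the optimal welfare at rate $O(\kappa^t)$. If the optimal value vector $v^*$ is unique, then $V^{\pi_t}\to v^*$.*

*Proof.* Let $K$ be the convex set of attainable values, and let $v^*\in K$ be optimal. Write $v_t=V^{\pi_t}$. The blended policy has value $u_t=(1-\gamma)v_{t+1}+\gamma v_t$, which maximizes $W$ over $\gamma v_t+(1-\gamma)K$. This set contains

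$$\kappa u_{t-1}+(1-\kappa)v^*=\gamma v_t+\kappa\gamma v_{t-1}+(1-\kappa)v^*,$$

because $\kappa\gamma+1-\kappa=1-\gamma$. By concavity, $W(v^*)-W(u_t)\le\kappa\,(W(v^*)-W(u_{t-1}))$. If $v^*$ is unique, compactness gives $u_t\to v^*$. Then $v_{t+1}-v^*=H(u_t-v^*)-\kappa(v_t-v^*)$ tends to zero. □

Theorem 4.6 will show that a second state makes the problem hard at every discount factor.

## 3 A Model of Time-Consistent Fair Planning

The planner at each state controls only the current action, and expects its successors to follow the policy.

**Definition 3.1 (Consistent Policy).** *For $\rho\in(0,1]$, a policy $\pi$ is $\rho$-consistent for $W$ if*

$$W\big(V^\pi(s)\big)\ge\rho\,W\big(Q^\pi(s,x)\big)\qquad\text{for all }s\in\mathcal S,\ x\in\Delta(\mathcal A).$$

This is a weak requirement. A policy within a factor $\rho$ of optimal from every start state satisfies it, since stationary policies suffice for optimality from each start (Siddique et al., 2020, Lemma 3.1). Unlike such policies, consistent ones always exist.

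**Lemma 3.2 (Basic Properties).**

1. *Every MDP has a $1$-consistent policy.*
2. *If $V_i^\pi(s)\ge\rho\,Q_i^\pi(s,a)$ for all $i,s,a$, then $\pi$ is $\rho$-consistent for every welfare function.*
3. *The uniform policy is $1/|\mathcal A|$-consistent.*

*Proof.* The correspondence (1) has a closed graph and nonempty convex values, so Kakutani's theorem gives item 1. For item 2, monotonicity, concavity, and $W(0)\ge0$ give $W(V^\pi(s))\ge W(\rho Q^\pi(s,x))\ge\rho W(Q^\pi(s,x))$. Item 3 follows because action values are nonnegative. □

A lower bound below means that any $\rho$-consistent policy for the constructed MDP yields, in polynomial time, a solution of a PPAD-complete problem. In our hard instances, welfare is bounded away from zero wherever the actions differ. Rounding a $1$-consistent policy therefore gives a solution of polynomial bit length.

## 4 Algorithms and Lower Bounds

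Section 4.1 gives our planners, and Section 4.2 the matching lower bounds. Section 4.3 treats general welfare functions and two-state MDPs. Full proofs are in Appendix A.

### 4.1 Efficient Planners

The difficulty is circular: each beneficiary's value affects choices that determine the others' values. We break the cycle by fixing the value functions one at a time.

**Theorem 4.1 (Successive Halving).** *For fixed $g$, one can compute in polynomial time a policy with $V_i^\pi(s)\ge2^{1-g}Q_i^\pi(s,a)$ for all $i,s,a$. It is $2^{1-g}$-consistent for every welfare function.*

*Proof Sketch.* At each state, give beneficiary 1 exactly the midpoint of its best and worst action values. This determines $V_1$ without reference to anyone else. Any action can still receive probability $1/2$, offset by a suitable mixture. Repeat within the remaining choices, and optimize for the last beneficiary. □

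**Theorem 4.2 (Nash Welfare).** *For $g=2$ and any integer $N\ge1$, a $(1-\frac1{2N})/\sqrt2$-consistent policy for $W_0$ can be computed in time polynomial in $N$ and the input size.*

*Proof Sketch.* Move beneficiary 1 above the midpoint by an amount that grows with its relative stake in the decision. □

### 4.2 Matching Lower Bounds

**Theorem 4.3 (Tight Hardness).** *Finding a $\rho$-consistent policy for $W_p$ in two-action MDPs is PPAD-hard for each fixed choice of*

1. *$g\ge2$, $p\in[-\infty,0)$, and $\rho\in(1/2,1)$; or*
2. *$g=2$, $p=0$, and $\rho\in(1/\sqrt2,1)$.*

*Proof Sketch.* Each circuit node becomes a chain of states. One beneficiary, the *owner*, has tiny values along the chain but a strong relative preference at each step. The other, the *carrier*, is paid at the end and is nearly indifferent at each step. Consistency forces a small bias toward the owner's preferred action. The biases multiply into a large change in the carrier's value, and that beneficiary owns the chains that read this one. □

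**Corollary 4.4 (Exact Thresholds).** *Unless all PPAD problems are solvable in polynomial time, the supremum of the ratios attainable in polynomial time is as follows.*

| Welfare | Beneficiaries | Actions | Threshold |
|---|---|---|---|
| $W_p$, $-\infty\le p<0$ | $2$ | any number $\ge2$ | $1/2$ |
| $W_p$, $-\infty\le p<0$ | any number $\ge2$ | $2$ | $1/2$ |
| Nash | $2$ | any number $\ge2$ | $1/\sqrt2$ |

*Proof.* Combine Lemma 3.2 with Theorems 4.1–4.3, duplicating actions as needed. □

### 4.3 General Welfare Functions and Small MDPs

Call $W$ *ordinally linear* if $W(v)=f(\langle w,v\rangle)$ on $[0,H]^g$, for some $w\ge0$ and nondecreasing $f$.

**Theorem 4.5 (Dichotomy).** *Fix $g$ and a welfare function $W$.*

1. *If $W$ is ordinally linear, any optimal policy for the scalar reward $\langle w,R\rangle$ is $1$-consistent. For rational $w$, one can be found in polynomial time.*
2. *Otherwise, there is a constant $\rho<1$ for which finding a $\rho$-consistent policy in two-action MDPs is PPAD-hard.*

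For $g\ge2$, the second case includes every non-utilitarian power mean and Gini welfare function.

The preceding lower bounds use many states and few beneficiaries. The roles can be reversed.

**Theorem 4.6 (Two States).** *Finding a $(1-n^{-5})$-consistent policy for egalitarian welfare is PPAD-hard in MDPs with $n$ actions, $2n$ beneficiaries, and two states that alternate regardless of the action.*

## 5 Conclusion

Efficient welfare planning relies on commitment. Without it, only ordinally linear welfare functions escape hardness, and in the cases of Corollary 4.4 the attainable ratio is known exactly. Consistency also differs from optimality: in Example 2.1, a planner that can commit earns more than the consistent one.

Some thresholds remain open. For egalitarian welfare with fixed $g\ge3$ and at least three actions, we only place the threshold between $\max\{2^{1-g},1/|\mathcal A|\}$ and $1/2$. We have not determined it for general Gini welfare, for $0<p<1$, or for Nash welfare with more than two beneficiaries.

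## A Proofs

### A.1 The Planners

For $U\in\mathbb R^{\mathcal S}$, write

$$q_i^U(s,x)=\sum_ax_a\Big(R_i(s,a)+\gamma\sum_{s'}P(s'\mid s,a)U(s')\Big).$$

We use the result of Hansen, Miltersen, and Zwick (2013) that two-player zero-sum turn-based stochastic games with a fixed discount factor can be solved exactly in polynomial time.

**Lemma A.1.** *Let $X(s)\subseteq\Delta(\mathcal A)$ be nonempty polytopes, given by their rational vertices. Let $\Phi(q_-,q_+)=\max_k(\alpha_kq_-+\beta_kq_+)$ for a given finite list of rationals $\alpha_k,\beta_k\ge0$ with $\alpha_k+\beta_k\le1$. Then*

$$U(s)=\Phi\Big(\min_{x\in X(s)}q_i^U(s,x),\ \max_{x\in X(s)}q_i^U(s,x)\Big),\qquad s\in\mathcal S,$$

*has a unique solution. It is nonnegative and can be computed exactly in polynomial time.*

*Proof.* The right side is a $\gamma$-contraction in the sup norm that preserves nonnegativity. It is also the Bellman operator of the following game. At $s$, Max chooses $k$. Then Min moves with probability $\alpha_k$, Max moves with probability $\beta_k$, and otherwise play stops. The mover chooses a vertex of $X(s)$, which determines Max's reward and the next state, as in the MDP.

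Each round has two moves. To obtain a uniform discount per move, use $\gamma'=(1+\gamma)/2$, divide rewards by $\gamma'$, and stop after each round with probability $1-\gamma/\gamma'^2\ge0$. The cited result applies. □

**Proof of Theorem 4.1.** Start with $X_0(s)=\Delta(\mathcal A)$. For $i=1,\dots,g-1$, let $U_i$ solve Lemma A.1 for beneficiary $i$, with polytopes $X_{i-1}$ and $\Phi=(q_-+q_+)/2$. Set

$$X_i(s)=\{x\in X_{i-1}(s):q_i^{U_i}(s,x)=U_i(s)\}.$$

Any policy that chooses from $X_i(s)$ at every $s$ has $V_i^\pi=U_i$, since $U_i$ satisfies its Bellman equation.

For $x\in X_{i-1}(s)$, the number $2U_i(s)-q_i^{U_i}(s,x)$ lies between the minimum and maximum of $q_i^{U_i}(s,\cdot)$ on $X_{i-1}(s)$. It is therefore attained at some $x'\in X_{i-1}(s)$, and $(x+x')/2\in X_i(s)$. By induction, for every action $a$, the set $X_i(s)$ contains a point with $x_a\ge2^{-i}$.

Let $\pi$ be optimal for beneficiary $g$ in the MDP whose actions at $s$ are the vertices of $X_{g-1}(s)$. For $x\in X_{g-1}(s)$, we have $V_i^\pi(s)\ge Q_i^\pi(s,x)$ for all $i$, with equality for $i<g$. Choosing $x_a\ge2^{1-g}$ gives the claimed inequality, and Lemma 3.2 gives consistency.

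Each $X_i(s)$ is defined by nonnegativity and $i+1$ equations, so its vertices have at most $i+1$ nonzero entries. For fixed $g$, they can be listed in polynomial time. There are constantly many stages, so all bit lengths remain polynomial. □

**Proof of Theorem 4.2.** Apply Lemma A.1 to beneficiary 1, with $X(s)=\Delta(\mathcal A)$ and

$$\Phi(q_-,q_+)=\max_{c\in\{0,\frac1N,\dots,1\}}\Big[\frac{1-c}2\,q_-+\Big(\frac{1+c}2-\frac{c^2}4\Big)q_+\Big].$$

Let $U$ be the solution, and let $Y(s)=\{x:q_1^U(s,x)=U(s)\}$. We check below that these sets are nonempty. Let $\pi$ be optimal for beneficiary 2 among policies that choose from them. As before, $\pi$ is computable in polynomial time and $V_1^\pi=U$. Also $V_2^\pi(s)\ge Q_2^\pi(s,x)$ for all $x\in Y(s)$.

Fix $s$, and let $q_-$ and $q_+$ be the extreme values of $q_1^U(s,\cdot)$. If they are equal, then $Y(s)=\Delta(\mathcal A)$ and no deviation helps. Otherwise, measure beneficiary 1's values in units of $q_+$, so that $q_+=1$ and $q_-=1-d$ with $0<d\le1$. Direct calculation gives

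$$U(s)=1-d+\hat\theta d,\qquad\hat\theta=\frac12+\frac{d^2-(d-c)^2}{4d},$$

where $c$ is a grid point nearest to $d$. Put $\theta=\frac12+\frac d4$, $t=1-d+\theta d$, and $\nu=1-\frac1{2N}$. Since $|d-c|\le\min\{d,1/N\}$, we have $\theta-\frac1{4N}\le\hat\theta\le\theta$. Hence $Y(s)\ne\emptyset$, $\hat\theta\ge\nu\theta$, and $U(s)\ge\nu t$.

Next, $2t\theta=1+d^3/8\ge1$. For $r\in[0,1]$, the inequality $2d-1\le d^2$ gives

$$(1-d+rd)(1-r)\le1-d+\frac{d^3}4\le1-d+\frac{d^2}2-\frac{d^3}8=2t(1-\theta).\tag{2}$$

Consider a deviation $x$, and write $Q^\pi(s,x)=(Q_1,Q_2)$ with $Q_1=1-d+rd$.

- If $r\ge\hat\theta$, give weight $\hat\theta/r$ to $x$ and the rest to beneficiary 1's worst action. This mixture lies in $Y(s)$, so $V_2^\pi(s)\ge\hat\theta Q_2$. As $Q_1\le1$, we get $V_1^\pi(s)V_2^\pi(s)\ge\nu^2t\theta\,Q_2\ge\frac{\nu^2}2Q_1Q_2$.
- If $r<\hat\theta$, give weight $(1-\hat\theta)/(1-r)$ to $x$ and the rest to beneficiary 1's best action. This mixture also lies in $Y(s)$. By (2), $V_1^\pi(s)V_2^\pi(s)\ge\nu\frac{t(1-\theta)}{1-r}Q_2\ge\frac\nu2Q_1Q_2$.

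Taking square roots completes the proof. □

### A.2 Circuits of Comparators

A Pure-Circuit instance has nodes, each the output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to every node, subject to these rules.

- A NOT gate has one input, and a NOR gate has two. The output is $1$ if all inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete, even when the nodes are split into sides 1 and 2 so that every node's inputs lie on the opposite side (Deligkas et al., 2024, Corollary 2.3).

Fix $0<\ell<\mu<h/2$. Give each node $v$ a *window* $[\ell_v,h_v]$, equal to $[\mu,h/2]$ for the second output of a PURIFY gate and to $[\ell,\mu]$ otherwise. Call the outputs of NOT and NOR gates *inverting*.

Given signals $z_v\ge0$, let $\bar z_v$ be the mean signal of the inputs of $v$. A non-inverting node *should be high* if $\bar z_v\ge h_v$, and *should be low* if $\bar z_v\le\ell_v$. For an inverting node, these two labels are exchanged.

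**Lemma A.2.** *Suppose $z_v\ge h$ whenever $v$ should be high, and $z_v\le\ell$ whenever $v$ should be low. Decoding $z_v\le\ell$ as $0$, $z_v\ge h$ as $1$, and all other signals as $\bot$ solves the circuit.*

*Proof.* If all inputs of $v$ decode to $0$, then $\bar z_v\le\ell\le\ell_v$. If some input decodes to $1$, then $\bar z_v\ge h/2\ge h_v$. This verifies every rule except that a PURIFY gate has an output in $\{0,1\}$. If its input signal is at least $\mu$, its first output should be high. Otherwise, its second output should be low. □

Both reductions below have two actions, *read* and *safe*. We also name them *on* and *off*: the on action is read at a non-inverting node and safe at an inverting node. We will make read preferable when $\bar z_v\ge h_v$, and safe preferable when $\bar z_v\le\ell_v$. Thus on is preferable when $v$ should be high, and off when it should be low.

### A.3 Proof of Theorem 4.3

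**Constants.** Let $\bar\rho=\rho$ if $p<0$, and $\bar\rho=\rho^2$ if $p=0$. Then $\bar\rho>1/2$. Choose a rational $0<\eta\le(\bar\rho-\frac12)/5$, and set $\sigma=\gamma/2$. Choose $m$ so large that

$$\ell=\sigma^m\big(1-\tfrac\eta2-\eta^2\big)^m\quad\text{and}\quad h=\sigma^m\big(1-\tfrac\eta2+\eta^2\big)^m$$

satisfy $h\ge2\ell/\eta^4$. With $\mu=\ell/\eta^2$, every window satisfies $h_v\ge\ell_v/\eta^2$. Put $c_v=\gamma\ell_v/\eta\le1$ and $\zeta=(\sigma(1-\eta))^m$.

Finally, choose a rational $\lambda\in(0,\frac12]$ with $3H\lambda\le\gamma\ell$, small enough for the estimates in the two cases below. None of these constants depends on the circuit.

**Construction.** Beneficiaries $3,\dots,g$, if present, are copies of beneficiary 2. A node $v$ on side $i$ has *owner* $i$ and *carrier* $j=3-i$. The states are $(v,t)$ for $1\le t\le m+1$, together with an absorbing sink. At $(v,m+1)$, both actions pay $1$ to the carrier and lead to the sink. At $(v,t)$ with $t\le m$:

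- On advances to $(v,t+1)$ with probability $1/2$, and off does so with probability $(1-\eta)/2$.
- In addition, with probability $\lambda^t$, read moves to $(u,1)$ for a uniformly random input $u$ of $v$.
- Safe pays $\lambda^tc_v$ to the owner.

All remaining probability goes to the sink, and all other rewards are zero. The MDP has polynomial size.

**Values.** Fix a policy, and let $y_{v,t}$ be its probability of off at $(v,t)$. Define

$$Z_{v,t}=\prod_{k=t}^m\sigma(1-\eta y_{v,k}),\qquad z_v=Z_{v,1}.$$

Reading or payment at $(v,k)$ contributes at most $H\lambda^k$ to either value. Backward induction along the chain therefore gives

$$0\le V_j(v,t)-Z_{v,t}\le2H\lambda,\qquad0\le V_i(v,t)\le2H\lambda^t.$$

The owner of $v$ is the carrier of its inputs. At $s=(v,t)$ with $t\le m$, it follows that

$$\begin{aligned}Q_i(s,\text{read})&=\lambda^t(\gamma\bar z_v+E),&Q_i(s,\text{safe})&=\lambda^t(c_v+E),\\Q_j(s,\text{on})&=\sigma Z_{v,t+1}+E,&Q_j(s,\text{off})&=(1-\eta)\sigma Z_{v,t+1}+E.\end{aligned}\tag{3}$$

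Here each occurrence of $E$ denotes some number in $[0,3H\lambda]$. In particular, both actions have $0<Q_i\le2\lambda$ and $Q_j\ge\zeta$.

**Forcing a bias.** Suppose the policy is $\rho$-consistent, and that $v$ should be high or low.

- If $\bar z_v\le\ell_v$, then (3) gives $Q_i(s,\text{read})/Q_i(s,\text{safe})\le2\gamma\ell_v/c_v=2\eta$.
- If $\bar z_v\ge h_v$, the reciprocal ratio is at most $(c_v+\gamma\ell_v)\eta^2/(\gamma\ell_v)\le2\eta$.

Let $a^*$ be the owner's preferred action, and let $x^*$ be its probability at $s$. In either case,

$$V_i(s)\le(x^*+2\eta)\,Q_i(s,a^*).\tag{4}$$

We claim that also

$$V_i(s)\ge(1-2\eta)\,\bar\rho\,Q_i(s,a^*).\tag{5}$$

*Case $p<0$.* Let $n_1=1$ and $n_2=g-1$. For finite $p$, a vector whose owner and carrier values are $q_i,q_j>0$ has welfare

$$C_i\,q_i\Big(1+\frac{n_j}{n_i}\Big(\frac{q_i}{q_j}\Big)^{|p|}\Big)^{1/p},\qquad C_i=(n_i/g)^{1/p}.$$

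The last factor is at most $1$. For small enough $\lambda$, it is at least $1-2\eta$ whenever $q_i/q_j\le2\lambda/\zeta$. For $p=-\infty$, the same bounds hold with $C_i=1$. Consistency now gives

$$C_iV_i(s)\ge W_p(V(s))\ge\rho\,W_p(Q(s,a^*))\ge\rho(1-2\eta)\,C_i\,Q_i(s,a^*).$$

*Case $p=0$.* For small enough $\lambda$, (3) gives $Q_j(s,a^*)\ge(1-2\eta)V_j(s)$, whichever action $a^*$ is. Consistency gives $V_i(s)V_j(s)\ge\rho^2Q_i(s,a^*)Q_j(s,a^*)$. Dividing by $V_j(s)>0$ proves (5).

**Decoding.** By (4) and (5), $x^*\ge\bar\rho-4\eta\ge\frac12+\eta$ at each of the first $m$ states of the chain. If $v$ should be high, then every $y_{v,t}\le\frac12-\eta$, so $z_v\ge h$. If $v$ should be low, then every $y_{v,t}\ge\frac12+\eta$, so $z_v\le\ell$. The signals are computable from the policy in polynomial time, and Lemma A.2 solves the circuit. □

### A.4 Proof of Theorem 4.5

For item 1, an optimal scalar policy satisfies $\langle w,V^\pi(s)\rangle\ge\langle w,Q^\pi(s,x)\rangle$. Applying $f$ gives consistency, and linear programming finds the policy. Item 2 needs a geometric lemma.

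**Lemma A.3.** *If $W$ is not ordinally linear, there are points $b^1,b^2\in(0,H)^g$ at which $W$ is differentiable with linearly independent gradients, and such that $b^1-\gamma b^2$ and $b^2-\gamma b^1$ lie in $(0,1)^g$.*

*Proof.* On $O=(0,H)^g$, the function $W$ is locally Lipschitz and differentiable almost everywhere. Let $O'=\{b\in O:W(b)<\max W\}$. This set is open, and it is nonempty because $W$ is not constant. It is connected, since by monotonicity any two of its points are joined within it through their coordinatewise minimum. Gradients are nonnegative and nonzero on $O'$, and they vanish on $O\setminus O'$.

Suppose no suitable pair exists. Each $b\in O'$ has $(1-\gamma)b\in(0,1)^g$, so all pairs in a small ball around $b$ satisfy the last condition of the lemma. All gradients in that ball therefore have the same direction. By connectedness, every gradient on $O$ is a nonnegative multiple of one vector $w\ge0$.

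Take $b,b'\in O$ with $\langle w,b'-b\rangle\ge0$. By Fubini's theorem, $W$ is differentiable at almost every point of almost every small translate of the segment $[b,b']$. Integrating along these translates and using continuity gives $W(b')\ge W(b)$. Shrinking pairs toward the center extends this to the closed box. Thus $W$ is ordinally linear, a contradiction. □

**Construction.** Let $n^i=\nabla W(b^i)$, and choose vectors $e^1,e^2$ with $\langle n^i,e^j\rangle=\mathbb 1[i=j]$. Use $\ell=0.1$, $\mu=0.2$, and $h=0.6$, and let $c_v$ be the midpoint of the window of $v$. Two small rationals $\beta,\tau>0$ are chosen below.

The states are the nodes and two absorbing states $o^1,o^2$, where $o^i$ pays $(1-\gamma)b^i$. At a node $v$ on side $i$, with $j=3-i$, safe leads to $o^j$. Read leads to a uniformly random input with probability $\beta$, and to $o^j$ otherwise. The reward is

$$b^i-\gamma b^j+\tau\,\xi(v,a),\qquad\xi(v,a)=e^j\,\mathbb 1[a=\text{on}]+\gamma\beta c_v\,e^i\,\mathbb 1[a=\text{safe}].$$

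For small $\tau$, all rewards lie in $(0,1)^g$.

**Analysis.** Fix a policy, and let $z_v$ be its probability of on at $v$. Let $D$ denote its values and action values under the reward $\xi$ alone, with $\xi=0$ at $o^1,o^2$. These are bounded by a constant independent of $\beta$, $\tau$, the policy, and the circuit.

The shaping terms telescope, so $Q(v,a)=b^i+\tau D(v,a)$. Moreover, $D(u)=z_ue^i+O(\beta)$ for each input $u$ of $v$. Hence

$$\big\langle n^i,\,D(v,\text{read})-D(v,\text{safe})\big\rangle=\gamma\beta\,\big(\bar z_v-c_v+O(\beta)\big).$$

Fix $\beta$ so that the $O(\beta)$ term has magnitude at most $0.01$. If $v$ should be high or low, then $|\bar z_v-c_v|\ge0.05$. The preferable action then leads by at least $0.04\gamma\beta$ in this inner product. If it has probability below $0.9$, deviating to it raises welfare by at least $0.004\gamma\beta\tau-o(\tau)$. The error is uniform, by differentiability at $b^1$ and $b^2$. Fix $\tau$ so that the gain is at least $3\varepsilon$, where $\varepsilon=0.001\gamma\beta\tau$.

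Only constantly many reward vectors occur. By uniform continuity of $W$, we can replace them with nearby rational vectors while keeping the gain at least $2\varepsilon$.

Set $\rho=1-\varepsilon/\max W$. A $\rho$-consistent policy admits no gain above $\varepsilon$. Thus $z_v\ge0.9$ whenever $v$ should be high, and $z_v\le0.1$ whenever it should be low. Lemma A.2 completes the proof. □

### A.5 Proof of Theorem 4.6

Finding a $1/n$-approximate Nash equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard (Chen et al., 2009). Let $G^k_{ab}$ be player $k$'s payoff for playing $a$ against $b$. We may assume that $n$ exceeds any given constant.

**Construction.** Set $\kappa=(1-\gamma)/4$ and $\eta=\gamma\kappa/(6n)$. The states $s_1,s_2$ alternate, and the beneficiaries are the pairs $(k,a)\in\{1,2\}\times[n]$. At $s_k$, action $b$ pays $\eta\,\mathbb 1[a=b]$ to $(k,a)$, and pays $1-\kappa G^{3-k}_{ab}$ to $(3-k,a)$.

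**Analysis.** Write $x^k=\pi(s_k)$ and $u^k=G^kx^{3-k}$. Then

$$V_{(k,a)}(s_k)=\frac{\eta x^k_a+\gamma(1-\kappa u^k_a)}{1-\gamma^2},\qquad Q_{(k,a)}(s_k,x)=V_{(k,a)}(s_k)+\eta(x_a-x^k_a).$$

For every deviation $x$ at $s_k$, the beneficiaries $(k,a)$ have values at most $(\eta+\gamma)/(1-\gamma^2)$. The others have values at least $(1-\kappa)/(1-\gamma^2)$, which is larger. Welfare at $s_k$ is therefore the minimum over the beneficiaries $(k,a)$.

Suppose $u^k_a\le\max_bu^k_b-\frac1{2n}$. Comparing with a best response shows that $V_{(k,a)}(s_k)$ exceeds the minimum by at least $\gamma\kappa/(2n)-\eta=2\eta$. Move all the mass $x^k_a$ evenly to the other actions. Each $(k,b)$ with $b\ne a$ gains at least $\eta x^k_a/n$, while $(k,a)$ stays at least $\eta$ above the old minimum. Welfare thus rises by at least $\eta x^k_a/n$.

A $(1-n^{-5})$-consistent policy admits no gain above $Hn^{-5}$, so $x^k_a\le6H/(\gamma\kappa n^3)$. For large $n$, all such actions together have mass at most $1/(2n)$. Each player's regret is then at most $1/(2n)+1/(2n)$, so $(x^1,x^2)$ is a $1/n$-approximate Nash equilibrium. □
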